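\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tE}{\widehat{\mathbb{E}}}
\newcommand{\tP}{\widehat{\mathbb{P}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sm}{\mathfrak{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sbar}{\langle s\rangle}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[The upper tail of the determinant of Wigner matrices]{Moderate deviations at all scales for the upper tail of the determinant of sub-Gaussian Wigner matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $L_n$ be the centred log-determinant of a real ($\beta=1$) or complex ($\beta=2$) Wigner matrix with sub-Gaussian entries. We prove that $\log\PP(L_n\ge t)\sim-\beta t^2/(2\log(n/t))$ in the whole range $\sqrt{\log n}\ll t\ll n$, without moment matching or smoothness assumptions. For entries with fixed laws, sub-Gaussian tails are also necessary for this. The proof gives two-sided bounds for the absolute moments of the determinant of every order $0<s\le n$. The lower tail is obtained for $\sqrt{\log n}\ll t\le c\log n$. As a consequence, the moderate deviation principle of D\"oring and Eichelsbacher holds without their four moment condition.
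\end{abstract}

\maketitle

\section{Introduction}

The log-determinant of a Hermitian random matrix is a linear eigenvalue statistic with a singular test function. Let $M_n$ be a real ($\beta=1$) or complex ($\beta=2$) $n\times n$ Wigner matrix with off-diagonal variance one, and put
\[
L_n=\log|\det M_n|-\frac n2\log n+\frac n2 .
\]
For the Gaussian ensembles GOE and GUE, the moments of $|\det M_n|$ are known in closed form \cite{MN,DL}. They lead to the central limit theorem
\begin{equation}\label{clt}
\frac{L_n}{\sqrt{\beta^{-1}\log n}}\to N(0,1).
\end{equation}
Tao and Vu \cite{TV} extended \eqref{clt} to Wigner matrices that share four moments with a Gaussian ensemble. Bourgade and Mody \cite{BM} removed the matching condition for sub-Gaussian entries.

Deviations from \eqref{clt} were studied by D\"oring and Eichelsbacher \cite{DE}. For the GOE and GUE they obtained Cram\'er-type estimates, Berry--Esseen bounds and a moderate deviation principle (MDP). They carried the MDP over to Wigner matrices with four matching moments and sufficiently many bounded moments. It amounts to
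\begin{equation}\label{old}
\log\PP(\pm L_n\ge t)\sim-\frac{\beta t^2}{2\log n},\qquad \sqrt{\log n}\ll t\ll\log n .
\end{equation}
The comparison behind this result has an additive error $n^{-c}$, so it cannot detect probabilities smaller than that.

More is known for exactly solvable models. Krasovsky \cite{Kr} found the asymptotics of fixed moments of the GUE characteristic polynomial, and precise deviations in the Gaussian case are proved in \cite{DHR,EK}. For Haar unitary matrices, Hughes, Keating and O'Connell \cite{HKO} treated the upper tail on all scales up to $n$; M\'eliot and Nikeghbali \cite{MeN} gave precise estimates for circular $\beta$-ensembles. The factor $\log(n/t)$ below appears in these two papers. For general Wigner matrices, Bourgade, Lopatto and Zeitouni \cite{BLZ} found the leading order of the maximum of the log-characteristic polynomial, and Gaussian bounds for eigenvalue deviations down to polynomially small probabilities. For non-Hermitian matrices with independent entries, see \cite{CL} for moments of fixed order and \cite{LSSX} for Berry--Esseen bounds. We know of no earlier tail asymptotics for $L_n$ with $t\gg\log n$ that cover general Wigner matrices.

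The purpose of this paper is to determine the upper tail in the entire moderate range. For sub-Gaussian entries, which may be discrete and need not match Gaussian third or fourth moments, we show that
\begin{equation}\label{newmom}
\log\E e^{sL_n}=\frac{s^2}{2\beta}\log\frac n{1+s}+O(1+s^2),\qquad 0<s\le n,
\end{equation}
and deduce
\begin{equation}\label{new}
\log\PP(L_n\ge t)\sim-\frac{\beta t^2}{2\log(n/t)},\qquad\sqrt{\log n}\ll t\ll n .
\end{equation}
Thus the MDP is universal up to every speed $o(n^2)$, whereas \eqref{old} stops at speed $o(\log n)$. Both statements are part of Theorem \ref{main}, which holds at every energy in the bulk and also gives the lower tail for $t\le c\log n$. Theorem \ref{finite} proves \eqref{old} under a high moment bound alone. Theorem \ref{nec} shows that, for entries with fixed laws, \eqref{new} holds if and only if the entries are sub-Gaussian. Our tail estimates are logarithmic: we do not extend the Cram\'er-type ratio estimates or the Berry--Esseen bounds of \cite{DE}.

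The proof of \eqref{newmom} makes no comparison with a Gaussian ensemble. We tilt the law of the matrix by $|\det(M_n/\sqrt n-E-\ii\eta)|^s$ and differentiate the normalising constant in $\eta$. Given a minor, the tilt acts on the remaining row through a single quadratic form. This allows us to compute the derivative down to $\eta$ of order $(1+s)/n$; smaller $\eta$ are treated separately. Tilting combined with a self-consistent equation goes back to Johansson \cite{Jo} for invariant ensembles. Induction over scales of $\eta$ is standard for local laws, see \cite{CMS}, and the control of small eigenvalues through Schur complements follows an idea of Erd\H os, Schlein and Yau \cite{ESY}.

\section{Wigner matrices and quadratic forms}

A \emph{Wigner matrix} is a Hermitian matrix $M_n=(M_{ij})$ for which the variables $M_{ii}$, $\re M_{ij}$ and $\im M_{ij}$, $i<j$, are independent and centred, and $\E M_{ii}^2=\varsigma^2$ for a fixed $\varsigma>0$. If $\beta=1$, the off-diagonal entries are real with variance $1$. If $\beta=2$, their real and imaginary parts have variance $1/2$. The laws may depend on $i,j,n$. The matrix is \emph{sub-Gaussian} if, for a fixed $\kappa$,
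\begin{equation}\label{SG}
\E\exp(|M_{ij}|^2/\kappa^2)\le2\qquad\text{for all }i,j,n .
\end{equation}
We assume \eqref{SG} until the end of Section 4. We fix an energy $E\in(-2,2)$ and take $n$ large. Positive constants $c,C$ depend only on $\kappa,\varsigma,E$, locally uniformly in $E$. We write $\|B\|$ for the operator norm, $\|B\|_2$ for the Hilbert--Schmidt norm and $B^d$ for the diagonal part of $B$. We put $\sbar=1+|s|$.

Let $\xi$ be a column of $M_n$ with its diagonal entry removed. Let $B$ be a deterministic Hermitian matrix, real if $\beta=1$. Separating real and imaginary parts gives $\xi^*B\xi=x^TAx$, where $A$ is real symmetric and $x$ has independent centred sub-Gaussian coordinates of variance one. The eigenvalues, diagonal entries and column lengths of $A$ are those of $B/\beta$, each repeated $\beta$ times. Put $Q_A=x^TAx-\tr A$. The Hanson--Wright inequality \cite{RV} states that
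\[
\PP(|Q_A|>u)\le2\exp\bigl(-c\min(u^2/\|A\|_2^2,\,u/\|A\|)\bigr).
\]
Since $Q_A$ is centred, there is $c_1>0$ such that
\begin{equation}\label{HW}
0\le\log\E e^{Q_A}\le C\|A\|_2^2\qquad\text{if }\|A\|\le c_1 .
\end{equation}
We need the sharp constant here, from above and from below. For sharp upper bounds when the variance proxy equals the variance, see \cite{Sk}.

\begin{lemma}[Laplace transform of a quadratic form]\label{laplace}
If $\|B\|\le c$, then
\[
\log\E e^{\xi^*B\xi-\tr B}=\beta^{-1}\|B\|_2^2+O\bigl(\|B\|\,\|B\|_2^2+\|B\|_2\|B^d\|_2\bigr).
\]
\end{lemma}

\begin{proof}
Put $\alpha=\|A\|$ and $\sigma=\|A\|_2$, so that $\sigma^2=\|B\|_2^2/\beta$. We may assume $A\neq0$.

Suppose first that $A^d=0$. Let $\Lambda(t)=\log\E e^{tQ_A}$, and let $\mu_t$ be the law of $x$ tilted by $e^{tQ_A}$, for $0\le t\le1$. By Jensen, Cauchy--Schwarz and \eqref{HW}, every $f$ satisfies
\begin{equation}\label{ent}
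\mu_t(f)\le2\log\mu_t(e^{f/2})\le\log\E e^f+C\sigma^2 .
\end{equation}
Let $h=Ax$ and $\psi_j(u)=\log\E e^{ux_j}$. The coordinate $h_j$ does not depend on $x_j$. So under $\mu_t$ the mean of $x_j$, given the other coordinates, is $\psi_j'(2th_j)$. We have $|\psi_j'(u)-u|\le C\min(u^2,|u|)$. For $|u|\le1$ this is Taylor's formula, and otherwise it follows from $0\le u\psi_j'(u)\le\psi_j(2u)\le Cu^2$. Hence, with $g(u)=|u|^3/(1+|u|)$,
\[
\Lambda'(t)=\sum_j\mu_t(x_jh_j)=2t\,\mu_t(|h|^2)+O\Bigl(\sum_j\mu_t(g(h_j))\Bigr).
\]
Since $|h|^2=\sigma^2+Q_{A^2}$, the choice $f=\pm Q_{A^2}/\alpha$ in \eqref{ent} gives $\mu_t(|h|^2)=\sigma^2+O(\alpha\sigma^2)$.

Next take $f=\alpha^{-1}\sum_jg(h_j)$. The function $g$ is convex and $(g')^2\le9g$. Let $\gamma$ be a standard Gaussian vector. There is $C_1$ such that $\E\phi(x_j)\le\E\phi(C_1\gamma_j)$ for all convex $\phi$. Indeed, symmetrisation replaces $\phi$ by its even part $\phi_e$ and $x_j$ by $|x_j-x_j'|$, where $x_j'$ is an independent copy. This variable is stochastically dominated by $C(1+|\gamma_j|)$, and $\E\phi_e(C(1+|\gamma_j|))\le\E\phi_e(3C|\gamma_j|)$ by Jensen. Applying this to each coordinate, we get $\E e^{f(x)}\le\E e^{F}$ with $F=f(C_1\gamma)$.

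For small $\alpha$ we have $F\le|\gamma|^2/4$ and $|\nabla F|^2\le9C_1^2\alpha F\le F$. We now use Herbst's argument \cite[Chapter 5]{Le}. For $\Psi(u)=\log\E e^{uF}$, the Gaussian logarithmic Sobolev inequality gives $u\Psi'-\Psi\le u^2\Psi'/2$. Thus $(\Psi/u)'\le\Psi'/2$, and
\[
\Psi(1)\le2\E F\le C\alpha^{-1}\sum_j|Ae_j|^3\le C\sigma^2 .
\]
By \eqref{ent}, $\Lambda'(t)=2t\sigma^2+O(\alpha\sigma^2)$. Integration proves the claim when $A^d=0$.

In general put $U=Q_{A-A^d}$, $V=Q_{A^d}$ and $\lambda(Z)=\log\E e^Z$. H\"older's inequality gives
\[
(1+\delta)\lambda\Bigl(\frac U{1+\delta}\Bigr)-\delta\lambda\Bigl(-\frac V\delta\Bigr)\le\lambda(U+V)\le(1-\delta)\lambda\Bigl(\frac U{1-\delta}\Bigr)+\delta\lambda\Bigl(\frac V\delta\Bigr).
\]
Take $\delta=\max(\alpha/c_1,\|A^d\|_2/(2\sigma))\le1/2$. Apply the first case to the terms with $U$, and \eqref{HW} to those with $V$.
\end{proof}

\begin{lemma}[Small ball probabilities]\label{ball}
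Let $\ell(B)=\|B^d\|_2+\sum_j|Be_j|^3$. Then
\[
\sup_u\PP(|\xi^*B\xi-u|\le4)\le C\bigl(\|B\|_2^{-1/2}+\ell(B)\bigr).
\]
If $B\ge0$ and $\lambda>0$, then
\[
\PP(\xi^*B\xi\le4)\le C_\lambda\bigl(\det(1+\lambda B)^{-1/2}+\ell(B)\bigr).
\]
\end{lemma}

\begin{proof}
If $\phi'$ and $\phi'''$ are bounded, then $|\E\phi(x^TAx)-\E\phi(\gamma^TA\gamma)|\le C_\phi\ell(B)$. To see this, replace the diagonal part of each form by its mean, at cost $O(\|B^d\|_2)$. The remaining form is affine in each coordinate, so Lindeberg's exchange of $x_j$ for $\gamma_j$ costs $O(|Be_j|^3)$.

For the first claim, use Esseen's inequality \cite{Es}, namely $\sup_u\PP(|U-u|\le4)\le C\int_{-1}^1|\E e^{\ii tU}|\,dt$, together with $|\E e^{\ii t\gamma^TA\gamma}|\le(1+4t^2\|A\|_2^2)^{-1/4}$. For the second, take $\phi(u)=e^{-\lambda u}$ on $[0,\infty)$ and use $\E e^{-\lambda\gamma^TA\gamma}=\det(1+2\lambda B/\beta)^{-\beta/2}$.
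\end{proof}

\begin{lemma}[Tilting by a power]\label{power}
Let $0\le v\le C_0$ and $0\le\delta\le1$. Let $q$ be a centred complex random variable such that, for all complex $|\theta|\le N/C_0$,
\begin{equation}\label{hyp}
\Bigl|\log\E e^{\re(\theta q)}-\frac{v|\theta|^2}N\Bigr|\le C_0\frac{|\theta|^2}N\Bigl(\frac{|\theta|}N+\delta\Bigr).
\end{equation}
Let $s\in\mathbb R$ and $\eps=\sbar/N\le c$. Let $\nu$ be the law of $q$ tilted by $\chi|1+q|^s$, where $\chi=\mathbf 1_{\{|q|\le1/2\}}$. Then, with constants depending only on $C_0$,
\[
\nu\Bigl(\frac q{1+q}\Bigr)=\frac{2vs}N+O\bigl(\eps(\eps^{1/6}+\delta^{1/2})\bigr).
\]
\end{lemma}

\begin{proof}
By \eqref{hyp}, $\PP(|q|>u)\le4e^{-cN\min(u,u^2)}$. Letting $\theta\to0$ in each direction gives $\E|q|^2=(4v+O(\delta))/N$ and $\E q^2=O(\delta/N)$.

Suppose that $\sbar\le N^{1/3}$. For $|q|\le1/2$ we have
\begin{align*}
|1+q|^s&=1+s\re q+O(\sbar^2|q|^2e^{2\sbar|q|}),\\
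\frac q{1+q}|1+q|^s&=q-q^2+sq\re q+O(\sbar^2|q|^3e^{2\sbar|q|}).
\end{align*}
Multiply by $\chi$ and integrate. The first line gives $1+O(\sbar^2/N)$, and the second gives $2vs/N+O(\eps\delta+\sbar^2N^{-3/2})$. The claim follows because $\sbar N^{-1/2}\le N^{-1/6}\le\eps^{1/6}$.

Suppose now that $\sbar>N^{1/3}$, and put $\vartheta=\eps+\delta+1/|s|\le3$. For complex $|\tau|\le|s|/2$, let $\mu$ be the law of $q$ tilted by $e^{\re((s+\tau)q)}$. By Cauchy--Schwarz, $\mu(|q|>u)\le2e^{Cs^2/N-cNu^2}$ for $u\le1/2$. Hence $\mu(\chi)\ge1-2e^{-cN}$. Moreover, the conditioned law $\tilde\mu=\mu(\,\cdot\mid\chi=1)$ satisfies $\log\tilde\mu(e^{cN|q|^2})\le C(1+s^2/N)$. Jensen's inequality then gives
\begin{equation}\label{rem}
\log\tilde\mu(e^{2|s||q|^2})\le C\frac{|s|}N\Bigl(1+\frac{s^2}N\Bigr)\le C\frac{s^2}N\vartheta .
\end{equation}
The remainder $R=s(\log|1+q|-\re q)$ satisfies $|R|\le|s||q|^2$ for $|q|\le1/2$. So $|\log\tilde\mu(e^R)|\le Cs^2\vartheta/N$, and by \eqref{hyp},
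\[
\Psi(\tau):=\log\E\bigl[\chi|1+q|^se^{\re(\tau q)}\bigr]=\frac{v|s+\tau|^2}N+O\Bigl(\frac{s^2}N\vartheta\Bigr).
\]
By convexity, $\re(\tau\nu(q))\le\Psi(\tau)-\Psi(0)$. Taking $|\tau|=|s|\sqrt\vartheta/4$, with arbitrary argument, gives $\nu(q)=2vs/N+O(\eps\sqrt\vartheta)$.

For $\tau=0$, the law $\nu$ is $\tilde\mu$ tilted by $e^R$. Thus \eqref{rem} gives $|s|\nu(|q|^2)\le\log\nu(e^{|s||q|^2})\le Cs^2\vartheta/N$. It remains to note that $|q/(1+q)-q|\le2|q|^2$ for $|q|\le1/2$, and that $1/|s|\le2\eps^{1/3}$.
\end{proof}

\section{Tilted Wigner matrices}

Put $H=M_n/\sqrt n$, $G(w)=(H-w)^{-1}$ and $m=n^{-1}\tr G$, where $y=\im w>0$. Let $\sm$ be the Stieltjes transform of the semicircle law $\varrho$, and put $\Delta=m-\sm$. Recall that $\sm^2+w\sm+1=0$ and $|\sm|\le1\le|w+\sm|$. In the cone $|\re w-E|\le y$ we have $\im(w+\sm)\ge c$ and $|\sm'|\le C$.

Let $H^{(i)}$ be the minor without row and column $i$. Write $G^{(i)}$ for its resolvent, $m_i=n^{-1}\tr G^{(i)}$, and $\F_i$ for the $\sigma$-field it generates. The symbols $\E_i,\PP_i$ denote integration over row $i$ under the original law. With $\xi$ the off-diagonal part of column $i$ of $M_n$, put
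\[
S_i=-\frac1{G_{ii}}=w-H_{ii}+\frac1n\xi^*G^{(i)}\xi,\qquad T_i=\E_iS_i=w+m_i,
\]
\[
q_i=\frac{S_i}{T_i}-1,\qquad r_i=\frac{q_i}{1+q_i}=1+T_iG_{ii}.
\]
Then $\det(H-w)=-S_i\det(H^{(i)}-w)$. If $G^{(i)}$ is padded with zeros, then $G-G^{(i)}=Ge_ie_i^*G/G_{ii}$. Together with the Ward identity $G^*G=\im G/y$, this gives
\begin{equation}\label{rank}
\|G-G^{(i)}\|_2\le1/y,\qquad|m-m_i|\le1/(ny).
\end{equation}
It also gives $(m-m_i)G_{ii}=(G^2)_{ii}/n$. Summing over $i$, we obtain
\begin{equation}\label{sce}
\Delta\,(w+\sm+m)=1+wm+m^2=\frac1n\sum_ir_i+\frac{m'}n .
\end{equation}
In the cone, the factor multiplying $\Delta$ has imaginary part at least $c$.

Each $f\in\{G_{ii},G^{(i)}_{jj},m,m_i,S_i,T_i\}$ maps the upper half plane to itself. The Schwarz--Pick lemma gives
\begin{equation}\label{pick}
|f'(w)|\le\im f(w)/y,\qquad\text{so that}\qquad|\nabla\log|f||\le1/y .
\end{equation}
In particular, $|f|$ changes by a factor of at most $2$ when $y$ is doubled.

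If $|T_i(w)|\ge1/12$, then the three quantities $\|G^{(i)}/(nT_i)\|$, $\|G^{(i)}/(nT_i)\|_2^2$ and $1/(n|T_i|^2)$ are at most $12/(ny)$. In that case the Hanson--Wright inequality gives
\begin{equation}\label{conc}
\PP_i(|q_i(w)|>u)\le Ce^{-cnyu^2},\qquad0<u\le1 .
\end{equation}

Finally, let $o_i(y)$ be the Hilbert--Schmidt norm of the off-diagonal part of $G^{(i)}(E+\ii y)$. \emph{This function is nonincreasing.} Indeed, raising $y$ by $\tau$ applies the map $f(A)=(1-\ii\tau A)^{-1}A$ to the resolvent. We have
\[
f(A)-f(A^d)=(1-\ii\tau A)^{-1}(A-A^d)(1-\ii\tau A^d)^{-1}.
\]
Both outer factors are contractions when $\im A\ge0$, and $f(A^d)$ is diagonal. The monotonicity follows.

Now fix $s\in\mathbb R$ and $\eta>0$. Put
\[
z=E+\ii\eta,\quad N=n\eta,\quad\eps=\sbar/N,\quad w_k=E+\ii2^k\eta,\quad N_k=2^kN .
\]
Let $\tP$ be the law of $H$ tilted by $|\det(H-z)|^s$. Given $\F_i$, row $i$ has density
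\[
\rho_i=\frac{|1+q_i(z)|^s}{\E_i|1+q_i(z)|^s}
\]
with respect to $\PP_i$. Let $k_i$ be the least $k\ge0$ such that $|T_i(w_l)|\ge1/4$ for all $l\ge k$. Define
\[
Y_i=\Bigl(\frac1n+\frac{o_i(\eta)^2}{n^2}\Bigr)^{-1},\qquad b=\frac14\min_{0\le y\le1}\im\sm(E+\ii y).
\]
The variables $k_i$ and $Y_i$ are $\F_i$-measurable. In what follows $K$ is a sufficiently large constant. The constants in Lemma \ref{local} do not depend on it.

\begin{lemma}[Local law under the tilted measure]\label{local}
Let $N\ge K\sbar$.
\begin{enumerate}
\item For $k\ge0$, each of the events $|\Delta(w_k)|>b$, \ $k_i>k$, \ $|q_i(w_k)|>1/2$ and $|G_{ii}(w_k)|>8$ has $\tP$-probability at most $Ce^{-cN_k}$. Moreover, $\tE\,\E_i\rho_i^2\le e^{C\sbar}$.
\item For $|w-z|\le\eta/2$, the variables $G_{ii}(w)$ and $r_i(w)$ are bounded in $L^4(\tP)$, and $\tE|r_i(w)|+\tE|\Delta(w)|\le C\sqrt\eps$.
\item $\tE e^{cY_i}\le e^{CN}$.
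\end{enumerate}
\end{lemma}

\begin{proof}
(1) Suppose that $k_i\le k$, and let $\tau$ be the first $l\ge k$ with $|q_i(w_l)|\le1/2$. By \eqref{conc}, $\PP_i(\tau>l)\le Ce^{-cN_l}$ for $l\ge k$. By \eqref{pick},
\[
\bigl|\log|1+q_i(w_j)|\bigr|\le(\tau+1)\log4,\qquad0\le j\le k .
\]
Since $N\ge K\sbar$, summation over the values of $\tau$ gives
\[
\E_i|1+q_i(w_j)|^p\le e^{C\sbar(k+1)},\qquad|p|\le4\sbar,\quad0\le j\le k .
\]
We also have $1/\E_i|1+q_i|^s\le\E_i|1+q_i|^{-s}$. Hence
\begin{equation}\label{dens}
\E_i\rho_i^2+\E_i|r_i(w_k)|^4\le e^{C\sbar(k+1)}\qquad\text{on }\{k_i\le k\}.
\end{equation}
Fix a small $u\in(0,1/2]$. Use H\"older's inequality, \eqref{conc}, \eqref{dens} and $\sbar(k+1)\le N_k/K$. For $K$ large in terms of $u$, we obtain
\begin{equation}\label{bad}
\tE\bigl[1+|r_i(w_k)|\,;\ |q_i(w_k)|>u,\ k_i\le k\bigr]\le Ce^{-cu^2N_k}.
\end{equation}

Let $\Omega_k$ be the event that $|\Delta(w_l)|\le b$ for all $l\ge k$. It holds surely for large $k$. On $\Omega_{k+1}$, \eqref{rank} gives $|T_i(w_l)|\ge1/2$ for all $l>k$. Then \eqref{pick} gives $k_i\le k$ for all $i$, and $|m'(w_k)|/n\le3/N_k$. By \eqref{sce}, on $\Omega_{k+1}$,
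\[
|\Delta(w_k)|\le C\Bigl(2u+\frac3K+\frac1n\sum_i|r_i(w_k)|\mathbf 1_{\{|q_i(w_k)|>u,\ k_i\le k\}}\Bigr).
\]
Choose $u$ and then $K$ so that the first two terms contribute at most $b/2$. By \eqref{bad} and Markov's inequality, $\tP(\Omega_{k+1}\setminus\Omega_k)\le Ce^{-cN_k}$. Summation gives $\tP(\Omega_k^c)\le Ce^{-cN_k}$, which controls the first two events. The third is controlled by \eqref{bad}. The fourth is contained in the union of the second and the third. The bound on $\tE\,\E_i\rho_i^2$ follows from \eqref{dens} and the tail bound for $k_i$.

(2) By (1) and \eqref{pick},
\begin{equation}\label{Gtail}
\tP(|G_{ii}(w_k)|>8\cdot2^l)\le Ce^{-cN_{k+l}},\qquad k,l\ge0 .
\end{equation}
In the same way, $\tP(|1+q_i(z)|^{-1}>2\cdot4^l)\le Ce^{-cN_l}$. This proves the $L^4$ bounds at $z$, and \eqref{pick} extends them to the disc.

On $\{k_i=0\}$ we have $|T_i(w)|\ge1/12$ throughout the disc. There \eqref{conc} and \eqref{dens} give
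\[
\tP(|q_i(w)|>u\mid\F_i)\le Ce^{C\sbar-cNu^2},\qquad u\le1 .
\]
Hence $\tE\min(1,|q_i(w)|^2)\le C\eps$. Since $|r_i|\le2\min(1,|q_i|)(1+|r_i|)$, Cauchy--Schwarz gives $\tE|r_i(w)|\le C\sqrt\eps$. The bound on $\Delta$ follows from \eqref{sce} and $|m'(w)|/n\le2|m(w)|/N$.

(3) Let $y=2^k\eta$. By \eqref{Gtail} and Markov's inequality, $\|G(w_k)^d\|_2^2\le65n$ outside an event of probability $Ce^{-cN_k}$. Suppose that this holds, that $|\Delta(w_k)|\le b$, and that $y\le c_2$ for a small constant $c_2$. The Ward identity and \eqref{rank} give
\[
o_i(\eta)\ge o_i(y)\ge\sqrt{3bn/y}-\sqrt{65n}-1/y\ge\sqrt{bn/y}.
\]
So $Y_i\le N_k/b$. If $y>c_2$, then always $Y_i\le n\le N_k/c_2$. Thus $\tP(Y_i>CN_k)\le Ce^{-cN_k}$ for every $k$, which proves (3).
\end{proof}

\begin{lemma}[The mean of the Stieltjes transform]\label{mean}
Let $N\ge K\sbar$. If $\eta\ge1$, then $|\tE\Delta(z)|\le C\eps/\eta$. If $\eta\le1$, then
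\[
\tE\Delta(z)=-\frac{\ii s}{2\beta N}+O\bigl(\eps(\eps^{1/6}+\eta^{1/4})\bigr).
\]
\end{lemma}

\begin{proof}
All functions are evaluated at $z$. Cauchy's formula, Lemma \ref{local}(2) and \eqref{rank} give
\begin{equation}\label{deriv}
\eta\,\tE(|m'|+|m_i'|)\le C(\eta+\sqrt\eps).
\end{equation}
Condition on $\F_i$ and suppose that $k_i=0$. Let $B$ be the Hermitian part of $\theta G^{(i)}/(nT_i)$. Then
\[
\re(\theta q_i)=\xi^*B\xi-\tr B-H_{ii}\re(\theta/T_i).
\]
We have $\|B\|\le4|\theta|/N$ and $\|B^d\|_2\le4|\theta|\,\|(G^{(i)})^d\|_2/n$. The Ward identity gives
\[
\|B\|_2^2=\frac{|\theta|^2}{2N|T_i|^2}\bigl(\im m_i+O(\eta|m_i'|)\bigr),\qquad\|B\|_2^2\le\frac{4|\theta|^2}N .
\]
The term with $H_{ii}$ is independent of $\xi$. It contributes $O(\min(1,\eta)|\theta|^2/N)$ to the logarithm of the Laplace transform, because $|T_i|\ge\max(\eta,1/4)$. By Lemma \ref{laplace}, the variable $q_i$ therefore satisfies \eqref{hyp} under $\PP_i$, with parameters
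\[
v_i=\frac{\im m_i}{2\beta|T_i|^2}\le2,\qquad\delta_i=\min\Bigl(1,\ \eta+\eta|m_i'|+\sqrt{\eta/n}\,\|(G^{(i)})^d\|_2\Bigr).
\]
Put $v=|\sm|^2\im\sm/(2\beta)$, which is the value of $v_i$ when $m_i=\sm$. Lemma \ref{local}(2), \eqref{rank} and \eqref{deriv} give
\[
\tE[|v_i-v|;k_i=0]\le C\sqrt\eps,\qquad\tE\delta_i\le C(\sqrt\eta+\sqrt\eps).
\]

Let $\mathcal A_i=\{k_i=0,\ |q_i|\le1/2\}$. Then $\tP(\mathcal A_i^c)\le Ce^{-cN}$. Under $\tP$, given $\F_i$ and $\mathcal A_i$, the law of $q_i$ is the measure $\nu$ of Lemma \ref{power}. Using the $L^4$ bounds on $\mathcal A_i^c$, we conclude that
\begin{equation}\label{ri}
\tE r_i=\frac{2vs}N+O\bigl(\eps(\eps^{1/6}+\min(1,\eta)^{1/4})\bigr).
\end{equation}
For the same reason $|\tE[r_i\mathbf 1_{\mathcal A_i}\mid\F_i]|\le C\eps$. In $\tE[\overline\Delta r_i]$ we can replace $\Delta$ by the $\F_i$-measurable variable $m_i-\sm$, at cost $\tE|r_i|/N$. Hence
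\[
|\tE[\overline\Delta r_i]|\le C\eps\,\tE|m_i-\sm|+C\sqrt\eps/N+Ce^{-cN}\le C\eps^{3/2}.
\]
Multiply \eqref{sce} by $\overline\Delta$, and take expectations and imaginary parts. Since $|m'|/n\le(1+|\Delta|)/N$, this yields
\[
c\,\tE|\Delta|^2\le C\eps^{3/2}+N^{-1}\tE|\Delta|^2 .
\]
Thus $\tE|\Delta|^2\le C\eps^{3/2}$. The expectation of \eqref{sce}, combined with \eqref{deriv} and \eqref{ri}, now reads
\[
(z+2\sm)\,\tE\Delta=\frac{2vs}N+O\bigl(\eps(\eps^{1/6}+\min(1,\eta)^{1/4})\bigr).
\]
For $\eta\ge1$, use $|z+2\sm|\ge\eta$. For $\eta\le1$, put $p=\im\sm(E+\ii0)>0$. Then $|z+2\sm|\ge c$, $z+2\sm=2\ii p+O(\eta)$ and $v=p/(2\beta)+O(\eta)$. This gives the claim.
\end{proof}

Define
\[
L_n(\eta)=\log|\det(H-z)|-n\int\log|x-z|\,\varrho(dx),\qquad\Phi_s(\eta)=\log\E e^{sL_n(\eta)} .
\]

\begin{lemma}[Moments of the regularised determinant]\label{reg}
For $s\in\mathbb R$ and $n\eta\ge K\sbar$,
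\[
\Phi_s(\eta)=\frac{s^2}{2\beta}\log_+\frac1\eta+O(|s|\sbar).
\]
\end{lemma}

\begin{proof}
We have $\Phi_s'(\eta)=sn\im\tE\Delta(z)$. By dominated convergence, $\Phi_s(\eta)\to0$ as $\eta\to\infty$. Lemma \ref{mean} gives $\Phi_s'(y)=O(|s|\sbar y^{-2})$ for $y\ge\max(1,\eta)$. For $\eta\le y\le1$ it gives
\[
\Phi_s'(y)=-\frac{s^2}{2\beta y}+O\Bigl(\frac{|s|\sbar}y\bigl((\eta/y)^{1/6}+y^{1/4}\bigr)\Bigr).
\]
Integrate from $\eta$ to $\infty$.
\end{proof}

\section{Determinants of sub-Gaussian Wigner matrices}

From now on,
\[
L_n=L_n(0)=\log|\det(M_n/\sqrt n-E)|-n\Bigl(\frac{E^2}4-\frac12\Bigr)\in[-\infty,\infty).
\]
For $E=0$ this is the variable of the introduction. Given a reference height $\eta_*=N_*/n$, put $z_*=E+\ii\eta_*$ and
\[
X=\log|\det(H-z_*)|-\log|\det(H-E)|\ge0 .
\]
Since $\im\sm\le1$,
\begin{equation}\label{split}
L_n=L_n(\eta_*)-X+O(N_*),
\end{equation}
with a deterministic error. The next two lemmas control $X$. In both of them, $Y_i$ is taken at height $\eta_*$.

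\begin{lemma}[Large exponents]\label{large}
If $s\ge2$ and $N_*=K\sbar$, then
\[
\E|\det(H-E)|^s\ge e^{-Cs^2}\,\E|\det(H-z_*)|^s .
\]
\end{lemma}

\begin{proof}
Let $Z(\eta)=\E|\det(H-E-\ii\eta)|^s$. This is increasing in $\eta$. Also $Z(0)>0$, because the determinant is affine in each of the nondegenerate diagonal entries and their product has coefficient one. Put $R=Z(\eta_*)/Z(0)$, and write $\tE_\eta$ for the tilt at height $\eta$. With $z=E+\ii\eta$, $N=n\eta$ and $J(N)=\tE_\eta\im m(z)$, we have
\[
\log R=s\int_0^{N_*}J(N)\,dN .
\]
For $0<\eta\le\eta_*$, H\"older's inequality gives
\[
\tE_\eta[|G_{ii}(z)|\mid\F_i]=\frac{\E_i|S_i|^{s-1}}{\E_i|S_i|^s}\le(\E_i|S_i|^2)^{-1/2}.
\]
By orthogonality of the terms of $S_i$ and monotonicity of $o_i$,
\[
\E_i|S_i|^2\ge|T_i|^2+\frac{\varsigma^2}n+\frac{o_i(\eta)^2}{n^2}\ge(\im m_i)^2+\frac c{Y_i}.
\]

The first term shows that $\tE_\eta[\im m_i\im G_{ii}]\le1$. Average over $i$ and use \eqref{rank}. This gives $J^2\le1+J/N$, so $J\le1+1/N$.

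The second term shows that $J\le C\max_i(\tE_\eta Y_i)^{1/2}$. The density of the tilt at $\eta$ with respect to the tilt at $\eta_*$ is at most $R$. By Jensen and Lemma \ref{local}(3), $c\,\tE_\eta Y_i\le\log R+CN_*$. Hence $J\le T:=C\sqrt{s+\log R}$, where we may assume $T\ge1$.

Combining the two bounds,
\[
\log R\le s\bigl(N_*+1+\log(N_*T)\bigr)\le Cs^2+s\sqrt{s+\log R}.
\]
Therefore $\log R\le Cs^2$.
\end{proof}

\begin{lemma}[Eigenvalues close to $E$]\label{small}
Let $|s|\le2$, $N_*=5K$ and $a=1/30$. Under the tilt at height $\eta_*$,
\[
\tP(X>u)\le Ce^{-cu},\qquad0\le u\le a\log n .
\]
\end{lemma}

\begin{proof}
Let $d_1\le d_2\le\cdots$ be the distances from $E$ to the eigenvalues of $H$, multiplied by $n$. For $n^{-a}\le N\le N_*$, put $z=E+\ii N/n$ and
\[
W_i(N)=N\im G_{ii}(z),\qquad W(N)=\frac1n\sum_iW_i(N)=\sum_k\frac{N^2}{d_k^2+N^2}.
\]
These functions increase with $N$. By Lemma \ref{local}, $W_i(N_*)$ is bounded in $L^2(\tP)$ and $\tP(W(N_*)>u)\le Ce^{-cu}$. Let $X_N=\log|\det(H-z_*)/\det(H-z)|$, and let $X_N^{(i)}$ be the same quantity for $H^{(i)}$. By \eqref{pick} applied to $S_i$,
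\begin{equation}\label{Xi}
X_N\le X_N^{(i)}+\log(N_*/N).
\end{equation}

\emph{Step 1: reduction to one row.} If $d_1\le N$, then $W(N)\ge1/2$. So the average over $i$ of $W_i(N)\mathbf 1_{\{W_i(N)>1/4\}}$ is at least $1/4$. Furthermore, $W_i(N)>1/4$ implies $|S_i(z)|<4N$. Put $p_i=\PP_i(|S_i(z)|<4N)$. We apply Cauchy--Schwarz twice, first with $W_i(N_*)$ and then with $\rho_i$. For any events $\mathcal B_i\in\F_i$, this gives
\begin{equation}\label{red}
\tP\Bigl(\{d_1\le N\}\cap\bigcap_i\mathcal B_i\Bigr)\le C\max_i\tE[p_i;\mathcal B_i]^{1/4}.
\end{equation}

\emph{Step 2: bounds on $p_i$.} Let $\mathcal D_i=\{\max_j|G^{(i)}_{jj}(z_*)|\le n^a\}$. Up to the factor $\sqrt{(n-1)/n}$, the minor is a normalised Wigner matrix. So \eqref{Gtail} with $s=0$ gives $\PP(\mathcal D_i^c)\le Cne^{-cn^a}$. By Cauchy--Schwarz and Lemma \ref{reg},
\[
\tP(\mathcal D_i^c)\le e^{\Phi_{2s}(\eta_*)/2-\Phi_s(\eta_*)}\,\PP(\mathcal D_i^c)^{1/2}\le n^{-1}.
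\]
On $\mathcal D_i$ we have $|G^{(i)}_{jj}(z)|\le Cn^{2a}$, by \eqref{pick}. For $\omega\in\{1,-\ii\}$, let $B_\omega$ be the Hermitian part of $\omega G^{(i)}(z)/(nN)$. Its diagonal entries are $O(n^{3a-1})$, and $|B_\omega e_j|^2\le Cn^{5a-1}$ by the Ward identity. Hence $\ell(B_\omega)\le Cn^{-1/4}$.

The variable $\re(\omega S_i)/N$ equals $\xi^*B_\omega\xi$ plus a term independent of $\xi$. For one choice of $\omega$ we have $\|B_\omega\|_2\ge o_i(\eta_*)/(2nN)$. The first part of Lemma \ref{ball} gives, on $\mathcal D_i$,
\begin{equation}\label{p1}
p_i\le CN^{1/2}Y_i^{1/4}+Cn^{-1/4}.
\end{equation}
Here we used $o_i(\eta_*)^2/n^2\ge1/(2Y_i)$ when $Y_i\le n/2$. For larger $Y_i$, the bound \eqref{p1} is trivial.

The matrix $B_{-\ii}$ has eigenvalues $(\tilde d_k^2+N^2)^{-1}$, where the $\tilde d_k$ are the rescaled distances for the minor. Thus $\det(1+N_*^2B_{-\ii})^{-1/2}\le\exp(-X_N^{(i)})$. Moreover $\im S_i/N\ge\xi^*B_{-\ii}\xi$. The second part of Lemma \ref{ball} gives, on $\mathcal D_i$,
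\begin{equation}\label{p2}
p_i\le C\exp(-X_N^{(i)})+Cn^{-1/4}.
\end{equation}

\emph{Step 3: conclusion.} If $d_1>N/2$, then
\begin{equation}\label{last}
X-X_N=\frac12\sum_k\log\Bigl(1+\frac{N^2}{d_k^2}\Bigr)\le\frac52W(N)\le\frac52W(N_*).
\end{equation}
Let $j_*=\lfloor u/4\rfloor$. By \eqref{red}, \eqref{p1} and Lemma \ref{local}(3), we have $\tP(d_1\le2^{-j_*}N_*)\le C2^{-j_*/8}$.

Suppose that $X>u$, $W(N_*)\le u/5$ and $d_1>2^{-j_*}N_*$. Then \eqref{last} with $N=N_*$ rules out $d_1>N_*/2$. Hence $N/2<d_1\le N$ for some $N=2^{-j}N_*$ with $0\le j\le j_*$. For this $N$, \eqref{last} and \eqref{Xi} give $X_N^{(i)}\ge u/4$ for every $i$. By \eqref{red} and \eqref{p2}, these possibilities have total probability at most $C(j_*+1)(e^{-u/4}+n^{-1/4})^{1/4}$. Adding the three bounds proves the lemma.
\end{proof}

The passage from Laplace transforms to tails is the usual change of measure, in the following quantitative form.

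\begin{lemma}[From moments to tails]\label{tail}
Let $V$ take values in $[-\infty,\infty)$. Let $D\ge1$ and $t\ge4\sigma\sqrt D>0$. Suppose that $|\log\E e^{sV}-\sigma^2s^2/2|\le D$ for $t/\sigma^2\le s\le3t/\sigma^2$. Then
\[
\log\PP(V\ge t)=-\frac{t^2}{2\sigma^2}\Bigl(1+O\Bigl(\frac{\sigma\sqrt D}t\Bigr)\Bigr).
\]
\end{lemma}

\begin{proof}
The upper bound is Markov's inequality at $s_0=t/\sigma^2$. For the lower bound, put $h=4\sqrt D/\sigma\le s_0$ and $s_1=s_0+h$, and tilt by $e^{s_1V}$. Under the tilted law, the exponential Markov inequality with parameters $\mp h$ bounds the probability of each of the events $V<t$ and $V>t+2\sigma^2h$ by $e^{-\sigma^2h^2/2+2D}\le1/4$. Therefore
\[
\PP(V\ge t)\ge\tfrac12\exp\bigl(\sigma^2s_1^2/2-D-s_1(t+2\sigma^2h)\bigr),
\]
which is the required bound.
\end{proof}

Recall \cite{DZ} that a sequence $(V_n)$ satisfies an MDP with speed $b_n\to\infty$ and rate function $I$ if
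\[
\limsup_n b_n^{-1}\log\PP(V_n\in F)\le-\inf_FI,\qquad\liminf_n b_n^{-1}\log\PP(V_n\in O)\ge-\inf_OI
\]
for all closed sets $F$ and open sets $O$. In the two-sided principles below, the event $\{L_n=-\infty\}$ is negligible at the given speed, and $L_n$ may be set to $0$ there.

\begin{theorem}\label{main}
Let $M_n$ be a Wigner matrix satisfying \eqref{SG}, and let $E\in(-2,2)$. There are constants $c,C>0$ such that the following hold for large $n$.

(1) Moments: uniformly for $0<s\le n$,
\[
\log\E e^{sL_n}=\frac{s^2}{2\beta}\log\frac n{1+s}+O(1+s^2).
\]

(2) Upper tail: uniformly for $C\sqrt{\log n}\le t\le cn$,
\[
\log\PP(L_n\ge t)=-\frac{\beta t^2}{2\log(n/t)}\Bigl(1+O\Bigl(\frac{\sqrt{\log n}}t+\frac1{\sqrt{\log(n/t)}}\Bigr)\Bigr).
\]

(3) Lower tail: uniformly for $C\sqrt{\log n}\le t\le c\log n$,
\[
\log\PP(L_n\le-t)=-\frac{\beta t^2}{2\log n}\Bigl(1+O\Bigl(\frac{\sqrt{\log n}}t\Bigr)\Bigr).
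\]

(4) Moderate deviation principles: if $\sqrt{\log n}\ll t_n\ll n$, then $\max(L_n,0)/t_n$ satisfies an MDP on $[0,\infty)$ with speed $\beta t_n^2/\log(n/t_n)$ and rate function $x^2/2$. If $1\ll a_n\ll\sqrt{\log n}$, then $L_n/(a_n\sqrt{\beta^{-1}\log n})$ satisfies an MDP on $\mathbb R$ with speed $a_n^2$ and rate function $x^2/2$.
\end{theorem}

\begin{remark}
The ranges in (2) and (3) have the right order. Take $E=0$. For symmetric sign matrices, Hadamard's inequality gives $L_n\le n/2$, so the upper tail vanishes for $t>n/2$. For the GUE, the moment formula of \cite{MN} represents $|\det M_n|$ as a product of independent factors, one of which is the modulus of a standard Gaussian. Together with \eqref{clt}, this gives $\PP(L_n\le-t)\ge ce^{-t}$ for $t\ge0$. Thus (3) fails when $t/\log n$ is large.
\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
(1) For $s\ge2$, take $N_*=K\sbar$. The upper bound follows from \eqref{split} and Lemma \ref{reg}. The lower bound follows from Lemmas \ref{reg} and \ref{large}. For $0<s\le2$, take $N_*=5K$. Then
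\[
\E e^{sL_n}=e^{\Phi_s(\eta_*)+O(1)}\,\tE e^{-sX},
\]
and $c\le\tE e^{-sX}\le1$ by Lemma \ref{small}. Apply Lemma \ref{reg} again.

(2) Put $l=\log(n/t)$, and define $\sigma$ by $\beta\sigma^2=\log(n/(1+t/l))$. Then $l\le\beta\sigma^2\le l+\log l$. By (1), the moment hypothesis of Lemma \ref{tail} holds for $V=L_n$ with $D=O(1+t^2/\sigma^4)$. Moreover,
\[
\sigma\sqrt D/t=O(\sigma/t+1/\sigma)=O\bigl(\sqrt{\log n}/t+l^{-1/2}\bigr).
\]
This is at most $1/4$ in the stated range, and (2) follows.

(3) Take $N_*=5K$. Let $V=-L_n$ on $\{X\le a\log n\}$, and $V=-\infty$ otherwise. For $s>0$ below a small constant, apply Lemma \ref{small} to the tilt with exponent $-s$. It shows that $1/2\le\tE[e^{sX};X\le a\log n]\le C$. By \eqref{split} and Lemma \ref{reg},
\[
\log\E e^{sV}=\frac{s^2}{2\beta}\log n+O(1).
\]
Lemma \ref{tail} gives the asserted estimate for $\PP(V\ge t)$. By Lemma \ref{small} with $s=0$, there is $c'>0$ with
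\[
\PP(V\ge t)\le\PP(L_n\le-t)\le\PP(V\ge t)+Cn^{-c'}.
\]
The last term is smaller than $\PP(V\ge t)$ when $t\le c\log n$ and $c$ is small enough.

(4) Parts (2) and (3) give the logarithmic asymptotics of the relevant tails at every fixed $x\ne0$. The rate $x^2/2$ is continuous and strictly monotone on each half-line. These asymptotics therefore imply the bounds for closed and open sets.
\end{proof}

\section{Wigner matrices with heavier tails}

In this section $E=0$, and \eqref{SG} is no longer assumed. We first remove the matching condition from \cite[Theorem 2.5]{DE}, using the comparison argument of that paper with a different reference ensemble.

We need the Four Moment Theorem for determinants \cite[Theorem 5]{TV}, at energy zero. It states the following for a sufficiently small $c_0>0$. Suppose that two Wigner matrices have entries bounded by $n^{c_0}$, and that their entries match to order four off the diagonal and to order two on it. Let $\phi$ and its first five derivatives be $O(n^{c_0})$, and set $\phi(-\infty)=0$. Then the expectations of $\phi(\log|\det|)$ for the two matrices differ by $O(n^{-c})$.

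\begin{theorem}[Moderate deviations without moment matching]\label{finite}
Let $M_n$ be a Wigner matrix with $\sup_{i,j,n}\E|M_{ij}|^{C_0}<\infty$ for a sufficiently large constant $C_0$. If $1\ll a_n\ll\sqrt{\log n}$, then $L_n/(a_n\sqrt{\beta^{-1}\log n})$ satisfies an MDP with speed $a_n^2$ and rate function $x^2/2$.
\end{theorem}

\begin{proof}
Let $\zeta$ be one of the independent real variables in $M_n$. For large $C_0$, we have $\E[\zeta^2;|\zeta|>n^{c_0}/2]\le n^{-3}$. Let $\mathcal B$ be the union of $\{|\zeta|>n^{c_0}/2\}$ and an independent event of probability $n^{-3}$. Then $\PP(\mathcal B)\le2n^{-3}$ and $\E[\zeta^2\mid\mathcal B]\le C$. On $\mathcal B$, replace $\zeta$ by its conditional mean plus or minus its conditional standard deviation, with an independent fair sign. This preserves the first two moments and keeps the fourth bounded. Do this independently for all $\zeta$. The new matrix has entries bounded by $n^{c_0}$, and it equals $M_n$ with probability $1-O(1/n)$.

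A centred variable of variance one, with third and fourth moments $\mu_3$ and $\mu_4$, can be matched to order four by a variable bounded in terms of $\mu_4$. Indeed, put $v=\mu_4-\mu_3^2\ge1$. Take the centred variable supported on the two roots of $x^2=\mu_3x+v$, and multiply it by an independent Bernoulli variable of mean $1/v$. Applying this to each rescaled variable gives a matching Wigner matrix with uniformly bounded entries. Let $L_n'$ be its centred log-determinant.

The Four Moment Theorem, applied to smoothed indicators of half-lines, gives
\[
\PP(\pm L_n'\ge t+1)-Cn^{-c}\le\PP(\pm L_n\ge t)\le\PP(\pm L_n'\ge t-1)+Cn^{-c}.
\]
For the lower tail we have taken complements. Theorem \ref{main} applies to $L_n'$, and $n^{-c}$ is negligible at speed $a_n^2\ll\log n$.
\end{proof}

In the full range, by contrast, the tail assumption cannot be weakened.

\begin{theorem}[Necessity of sub-Gaussian tails]\label{nec}
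Let $M_n$ be Wigner matrices for which the laws of $M_{ii}$, $\re M_{ij}$ and $\im M_{ij}$, $i<j$, do not depend on $i,j,n$. Then \eqref{new} holds along every sequence $\sqrt{\log n}\ll t_n\ll n$ if and only if these three laws are sub-Gaussian.
\end{theorem}

\begin{proof}
Sufficiency is Theorem \ref{main}(2). Suppose that \eqref{new} holds and that one of the three laws, that of $\zeta$, is not sub-Gaussian. Along a subsequence we then have
\[
p_n:=\PP(|\zeta|\ge7\sqrt n)\ge e^{-\eps_nn},\qquad\eps_n\to0 .
\]
We may assume $\eps_n\ge1/\log n$. Put $r=4\lceil n\sqrt{\eps_n}\rceil$, and let $M'$ be the lower right block of size $n-r$.

Select $r$ independent variables with the law of $\zeta$ in the upper left $r\times r$ block. If $\zeta$ has the diagonal law, take the diagonal entries. Otherwise take the real, respectively imaginary, parts of the entries along $r/4$ disjoint cycles of length four. Only $r$ rows contain selected variables, so $\det M_n$ is a polynomial of total degree at most $r$ in them. The coefficient of their product is $\det M'$ in the first case. In the second it is $\pm2^{r/4}\det M'$, since each cycle has two orientations and they contribute equally.

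For each selected variable draw independent values $u_j$ and $u_j'$, from the law of $\zeta$ conditioned on $|\zeta|\ge7\sqrt n$ and on $|\zeta|\le\sqrt n$, respectively. The alternating sum of $\det M_n$ over the $2^r$ choices between $u_j$ and $u_j'$ equals the above coefficient times $\prod_j(u_j-u_j')$. Hence at least one choice satisfies
\[
|\det M_n|\ge(3\sqrt n)^r|\det M'| .
\]
The centring constants in dimensions $n$ and $n-r$ differ by at most $\frac r2\log n$. So for that choice, $L_n$ exceeds the centred log-determinant of $M'$ by at least $r$.

For each fixed choice, the law of the matrix has density at most $p_n^{-r}$ with respect to the original law. Therefore
\[
\PP(L_{n-r}\ge0)\le2^rp_n^{-r}\,\PP(L_n\ge r).
\]
By \eqref{new} with $t_n=n^{1/4}$, the left side is at least $e^{-n}$ for large $n$. It follows that
\[
-\log\PP(L_n\ge r)\le n+r+\eps_nnr=O(\eps_n^{3/2}n^2).
\]
On the other hand, \eqref{new} with $t_n=r$ makes this quantity of order $\eps_nn^2/\log(1/\eps_n)$. This is a contradiction.
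\end{proof}

\end{document}
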